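\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\enorm}[1]{\Vert #1\Vert_2}
\newcommand{\onorm}[1]{\Vert #1\Vert_1}
\newcommand{\inorm}[1]{\Vert #1\Vert_\infty}
\newcommand{\tnorm}[1]{\Vert #1\Vert_{(2s)}}
\newcommand{\anorm}[1]{\Vert #1\Vert_{[2s]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Columnwise Mixed Operators]{Columnwise Mixed Operators in Compressed Sensing}
\author{Claude}
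\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a nearly $s$-sparse signal in $\C^d$ is encoded with a
restricted isometry $A$ and must be decoded with another matrix
$\Phi$. Herman and Needell showed that the relative error of CoSaMP is
controlled by the largest spectral norm of an $s$-column submatrix of
$A-\Phi$. When the errors in the matrix are systematic, this norm can
be $\sqrt s$ times the largest error $\eta$ in a \emph{single column}.
We remove the factor $\sqrt s$ for every support, every choice of
magnitudes, and most choices of signs. The decoding matrix may be
adversarial and need not have the restricted isometry property. Our
main result is a polynomial-time algorithm that satisfies the bound of
Herman and Needell for all signals and, for most signs, incurs a
relative error of only $O(\eta\sqrt{\log(2s)\log d})$ from the
mismatch. After an offline repair of $\Phi$, which is not known to be
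efficient, CoSaMP attains the optimal order $O(\eta)$. Without
modification, both CoSaMP and Basis Pursuit can fail for every choice
of signs when $\eta\le s^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

The aim of compressed sensing is to reconstruct a signal $x\in\C^d$
from $m\ll d$ noisy linear measurements $y=Ax+e$. This is possible
when $x$ is close to an \emph{$s$-sparse} vector, that is, one with at
most $s$ nonzero entries. We write $x(j)$ for the $j$th entry of $x$,
$x|_T$ for its restriction to an index set $T$, and $x_s$ for the
vector that keeps the $s$ entries of largest modulus, with ties broken
by index. We assume throughout that $d\ge 4s$. Recovery guarantees are
expressed through the quantity
\begin{equation}\label{nu}
\nu=\enorm{x-x_s}+\frac{1}{\sqrt s}\onorm{x-x_s}+\enorm e ,
\end{equation}
and usually rest on the following notion of Cand\`es and
Tao~\cite{CT}.

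\begin{definition}
The \emph{restricted isometry constant} (RIC) $\delta_k(A)$ is the
least $\delta\ge0$ such that
$$
(1-\delta)\enorm v^2\le\enorm{Av}^2\le(1+\delta)\enorm v^2
\quad\text{for all $k$-sparse $v$.}
$$
A matrix with a small RIC is said to have the \emph{restricted
isometry property} (RIP).
\end{definition}

Under the RIP, and with a tolerance $\epsilon$ matched to the noise,
the Basis Pursuit program
\begin{equation}\label{BP}
\min_v\onorm v\quad\text{subject to}\quad\enorm{Av-y}\le\epsilon
\end{equation}
has error $O(\nu)$~\cite{CRT}. So does the greedy algorithm CoSaMP of
Needell and Tropp~\cite{NT}. It starts from $a^0=0$. In round $k$ it
joins the support of $a^{k-1}$ with the positions of the $2s$ largest
entries of $A^*(y-Aa^{k-1})$, computes the least-squares fit $w$ of
$y$ on the resulting set, and puts $a^k=w_s$.

Call $\delta\in(0,1)$ \emph{admissible} if there are constants
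$\beta<1$ and $C$, depending only on $\delta$, such that the CoSaMP
iterates obey
\begin{equation}\label{adm}
\enorm{a^k-x}\le\beta^k\enorm x+C\enorm e
\end{equation}
whenever $\delta_{4s}(A)\le\delta$, $x$ is $s$-sparse and $y=Ax+e$.
The value $0.1$ is admissible by~\cite{NT}, and the range has since
been enlarged.

\begin{theorem}[{\cite[Thm.~6.27]{FR}}]\label{thm:FR}
Every positive $\delta\le0.478$ is admissible.
\end{theorem}

For real data the threshold was raised to $0.5$ by Song, Xia and
Liu~\cite{SXL}, and to $0.5102$ by Zhao and Luo~\cite{ZL}, who state
the noise term as $\enorm{A^*e}$.

\section{Mixed Operators}

In practice the matrix $A$ that produced the measurements is known
only approximately, and the decoder works with a substitute $\Phi$.
Put $E=\Phi-A$. For a matrix $M$, let $\enorm M^{(k)}$ be the largest
spectral norm of a submatrix formed from $k$ of its columns, and set
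$$
\eps^{(k)}=\enorm E^{(k)},\qquad \eta=\eps^{(1)} .
$$
Thus $\eta$ is the largest Euclidean error in one column. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{epsrel}
\eta\le\eps^{(s)}\le\sqrt s\,\eta
\qquad\text{and}\qquad \eps^{(4s)}\le2\eps^{(s)} .
\end{equation}
Herman and Strohmer~\cite{HS} analyzed Basis Pursuit in this setting.
The result we improve is its counterpart for CoSaMP.

\begin{theorem}[Herman and Needell~\cite{HN}]\label{thm:HN}
Write $\delta_k=\delta_k(A)$, and assume that
\begin{gather*}
(1+\delta_{4s})\Big(1+\frac{\eps^{(4s)}}{\enorm A^{(4s)}}\Big)^2\le1.1,\\
\enorm{x-x_s}+\frac{\onorm{x-x_s}}{\sqrt s}
\le\frac12\sqrt{\frac{1-\delta_s}{1+\delta_s}}\,\enorm{x_s}.
\end{gather*}
Then CoSaMP, run with $\Phi$ on $y=Ax+e$, yields $x^\sharp$ with
$$
\enorm{x^\sharp-x}\le C\Big(\nu+\Big(\enorm E\frac{\enorm{x-x_s}}{\enorm{x_s}}
+\eps^{(s)}\Big)\enorm{Ax}\Big).
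$$
\end{theorem}

The first hypothesis forces $\delta_{4s}(\Phi)\le0.1$, and the second
forces $\enorm{x_s}\le3\enorm{Ax}$; see~\cite{HN}. Chen and
Gu~\cite{CG} dispensed with the second hypothesis and with the term
containing $\enorm E$, and showed that the order
$\eps^{(s)}\enorm{x_s}$ is optimal in the worst case. Li~\cite{Li}
relaxed the condition on the RIC. In all of these results $\Phi$ must
have the RIP, and the error is measured by $\eps^{(s)}$.

This is costly for systematic errors. If $A$ has entries
$\pm m^{-1/2}$ and an offset $\gamma m^{-1/2}$ is added to each of
them, then $\eta=\gamma$ but $\eps^{(s)}=\gamma\sqrt s$. The results
above then require the entries to be known to a relative precision of
order $s^{-1/2}$. The selector of Rosenbaum and Tsybakov~\cite{RT}
needs no RIP for $\Phi$, but its error bound is of order
$\gamma\onorm x$, which hides the same factor $\sqrt s$. Better
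rates are available when $E$ is random, as in~\cite{LW}.

The closest precedents for our work come from dictionary learning.
Arora, Ge, Ma and Moitra~\cite{AGMM} showed that thresholding finds
the support of a random signal when $\eta=O(1/\log m)$. They assume an
incoherent matrix, a random support of size below $\sqrt m$, and
coefficients bounded away from zero. Schnass~\cite{Sch} allows larger
random supports and column errors that depend on the dynamic range.
Pali, Ruetz and Schnass~\cite{PRS} compare thresholding and Orthogonal
Matching Pursuit under mismatch. We adopt the columnwise error and the
random signs from this literature. Our only assumption, however, is
the RIP of $A$: the support, the magnitudes, the noise and $\Phi$ are
arbitrary.

For $\sigma\in\{-1,1\}^d$, let $x^\sigma$ be the vector with entries
$\sigma(j)x(j)$. The quantity~\eqref{nu} is the same for $x^\sigma$
as for $x$. In statements about most $\sigma$, the triple $A,\Phi,x$
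is fixed first. So $\Phi$ may be tailored to the support and
magnitudes of the signal, and the noise may depend on everything,
including $\sigma$. Unless stated otherwise, $C$ denotes an absolute
constant that may change from line to line.

We collect two standard tools. Let $\tnorm v=\enorm{v_{2s}}$, and let
$\anorm v$ be the infimum of $\sum_l\enorm{v^l}$ over all ways of
writing $v$ as a finite sum of $2s$-sparse vectors $v^l$. These are
norms, and $\tnorm v\le\enorm v\le\anorm v$ with equality for
$2s$-sparse $v$. Sorting the entries into blocks of length $2s$ gives
\begin{equation}\label{shell}
\anorm v\le\enorm v+\onorm v/\sqrt{2s}.
\end{equation}
If $\delta_{4s}(M)\le\delta$ and $|T|\le4s$, then
\begin{equation}\label{ripfacts}
\begin{gathered}
\tnorm{(M^*M-I)v}\le\delta\anorm v,\qquad
\enorm{Mv}\le\sqrt{1+\delta}\,\anorm v,\\
\enorm{(M^*w)|_T}\le\sqrt{1+\delta}\,\enorm w .
\end{gathered}
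\end{equation}
In particular, if $\delta_{4s}(A)\le1$, then
\begin{equation}\label{reduce}
Ax^\sigma+e=A(x_s)^\sigma+e'\qquad\text{with}\quad\enorm{e'}\le2\nu .
\end{equation}
Hence an estimate that holds for all noise vectors at once need only
be proved for $s$-sparse signals.

The second tool is concentration on the discrete cube. For a function
$f$ of $\sigma$, let $D_if(\sigma)=f(\sigma')-f(\sigma)$, where
$\sigma'$ is $\sigma$ with its $i$th sign reversed.

\begin{lemma}\label{lem:conc}
Let $f$ map the cube to $\C^n$. Suppose that $f(-\sigma)=-f(\sigma)$
and $\sum_i\enorm{D_if(\sigma)}^2\le V^2$ for all $\sigma$. If
$t\ge1/2$, then $\enorm{f(\sigma)}\le2tV$ for all but a fraction
$\exp(-t^2)$ of the $\sigma$.
\end{lemma}

\begin{proof}
Take $\sigma$ uniformly at random. Since $f$ has mean zero, the
Efron--Stein inequality gives $\mathbb E\enorm f^2\le V^2/4$. A real
function $F$ with $\sum_i(D_iF)^2\le V^2$ everywhere satisfies
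$\mathbb P(F>\mathbb EF+tV)\le\exp(-t^2)$
by~\cite[Thm.~5.3]{BLM}. Apply this to $F=\enorm f$.
\end{proof}

\subsection{Mixed Operators in CoSaMP}

For most signs the multiplicative noise $Ex^\sigma$ has norm
$O(\eta\enorm x)$. This alone does not lead to accurate recovery,
because $\Phi$ may annihilate a sparse vector. In fact the decoders
of~\cite{HS} and~\cite{HN} both break down at $\eta=s^{-1/2}$.

\begin{proposition}\label{prop:fail}
Let $s$ be odd, let $A=I$, and let $x=\one_S$ be the indicator vector
of a set $S$ of size $s$. For $0\le t<1$ put
$\Phi=I-\frac{1-t}{s}\one_S\one_S^*$, so that $\eta\le s^{-1/2}$. For
every $\sigma$, the following hold with $y=Ax^\sigma$.
\begin{enumerate}
\item If $t>0$, each iterate $a^k$, $k\ge1$, of CoSaMP run with $\Phi$
has error at least $(t^{-1}-1)\enorm x/s$. This tends to infinity as
$t\to0$.
\item If $t=0$, each solution of~\eqref{BP} with $\Phi$ in place of
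$A$ has error at least $\enorm x/\sqrt2$, whatever the tolerance
$\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu$ be the mean of $\sigma$ over $S$, so that
$1/s\le|\mu|\le1$. For (1), the first proxy
$\Phi^*y=x^\sigma-(1-t)\mu\one_S$ has support exactly $S$. The
least-squares step therefore returns the $s$-sparse vector
$\Phi^{-1}y=x^\sigma+(t^{-1}-1)\mu\one_S$, and so does every later
least-squares step.

For (2), if $0$ is feasible then it is the only solution and its error
is $\enorm x$. Otherwise the constraint is active at every solution.
By strict convexity of the Euclidean ball, all solutions have the same
image under $\Phi$, so they differ by multiples of $\one_S$. Let
$S_\pm=\{j\in S:\sigma(j)=\pm1\}$. Averaging over permutations of
$S_+$ and of $S_-$ shows that one solution, and hence each solution,
is constant on both sets. Adding a multiple of $\one_S$ preserves
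feasibility, and among these shifts the $\ell_1$ norm is minimal only
when the constant on the larger set is zero. The squared error is thus
at least $s/2$.
\end{proof}

If computation is not a concern, there is a simple remedy. Fix an
admissible $\delta'$. A \emph{repair} of $\Phi$ is a matrix
$\tilde\Phi$ that minimizes $\enorm{M-\Phi}^{(1)}$ over the compact
set of $m\times d$ matrices $M$ with $\delta_{4s}(M)\le\delta'$. It is
chosen once, from $\Phi$ alone. If $\delta'\ge0.1$ and the hypotheses
of Theorem~\ref{thm:HN} hold, then $\tilde\Phi=\Phi$. The next theorem
therefore extends that result without changing the decoder in its
range.

\begin{theorem}\label{thm:repair}
Let $\delta_{4s}(A)\le\delta<\delta'$ with $\delta'$ admissible, and
let $\Phi$ and $x$ be arbitrary. Let $a^k$ be the iterates of CoSaMP
run with $\tilde\Phi$ on $y=Ax^\sigma+e$. Then for all $\sigma$ and
$e$,
$$
\enorm{a^k-x^\sigma}\le\beta^k\enorm{x_s}
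+C\big(\nu+\eps^{(s)}\enorm{x_s}\big).
$$
Moreover, if $0<p<1$, then for all but a fraction $p$ of the $\sigma$
and for all $e$,
$$
\enorm{a^k-x^\sigma}\le\beta^k\enorm{x_s}
+C\big(\nu+\eta\sqrt{\log(2/p)}\,\enorm{x_s}\big).
$$
Here $\beta<1$ and $C$ depend only on $\delta$ and $\delta'$.
\end{theorem}

\begin{proof}
By~\eqref{reduce} we may take $x$ to be $s$-sparse. Put
$\tilde E=\tilde\Phi-A$, so that
$y=\tilde\Phi x^\sigma+(e-\tilde Ex^\sigma)$. In view of~\eqref{adm},
it is enough to bound $\enorm{\tilde Ex^\sigma}$.

Let $c>0$ be the smaller of $\sqrt{1+\delta'}-\sqrt{1+\delta}$ and
$\sqrt{1-\delta}-\sqrt{1-\delta'}$. If $2\eps^{(s)}\le c$, then
$\delta_{4s}(\Phi)\le\delta'$ by~\eqref{epsrel}, and $\tilde E=E$.
Otherwise
$\enorm{\tilde Ex^\sigma}\le3\enorm x\le(6/c)\eps^{(s)}\enorm x$. This
proves the first estimate. Since $A$ competes in the definition of
$\tilde\Phi$, the columns of $\tilde E$ have norm at most $2\eta$. The
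second estimate follows from Lemma~\ref{lem:conc} with
$f(\sigma)=\tilde Ex^\sigma$ and $V=4\eta\enorm x$.
\end{proof}

\subsection{Mixed Operators in Damped Shrinkage Pursuit}

The repair involves all $\binom d{4s}$ submatrices of $\Phi$, and we
know of no efficient way to find it. Our main result is that nearly
the same accuracy can be reached in polynomial time, working directly
with $\Phi$.

The algorithm replaces the least-squares step by a damped one, which
keeps the iterates from drifting far along directions that $\Phi$
does not see. It replaces the selection of a support by a smoothed
$\ell_1$ penalty of decreasing weight. For $\lambda>0$ and $v\in\C^d$
define
\begin{equation}\label{pen}
P_\lambda(v)=\lambda\sum_{j=1}^d\int_0^{|v(j)|}q(t/\lambda)\,dt,
\qquad q(t)=1-\frac t2+\sqrt{t+\frac{t^2}4}.
\end{equation}
We fix
$$
\theta=0.01,\qquad\lambda_k=2^{-k},\qquad
r_k=\sqrt s\,\lambda_k\qquad(k\in\mathbb Z).
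$$

\bigskip
\noindent\textsc{Damped Shrinkage Pursuit (DaSP)}

\nopagebreak\smallskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textsc{Input:} Decoding matrix $\Phi$, measurements $y$, sparsity
$s$, precision $\tau>0$

\textsc{Output:} An $s$-sparse vector $x^\sharp$

\textsc{Procedure:}
\begin{description}
\item[Initialize] If $\Phi^*y=0$, output $0$. Otherwise let $k$ be the
largest integer with $\lambda_k\ge\inorm{\Phi^*y}$, put $a^k=0$, and
repeat the next two steps.
\item[Damped Estimation] Increase $k$ by one and compute
$$
a^k=\argmin_v\ \tfrac{1-\theta}2\enorm{y-\Phi v}^2
+\tfrac\theta2\enorm{v-a^{k-1}}^2+P_{\lambda_k}(v).
$$
\item[Halting Test] If $\enorm{a^k-a^{k-1}}>12r_k$, leave the loop
with $a=a^{k-1}$. Otherwise, if $r_k\le\tau$, leave it with $a=a^k$.
\item[Prune] Output $x^\sharp=a_s$ if $\enorm{a_s}\le3\enorm y$, and
$x^\sharp=0$ if not.
\end{description}
}}
\bigskip

The ingredients are classical. The damping is that of the proximal
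point method~\cite{Roc}, geometrically decreasing penalties are used
in continuation methods~\cite{HYZ,XZ}, and the halting test is a form
of Lepski's principle~\cite{Lep}. The algorithm is given no
information about the size of $E$ or $e$. It solves a logarithmic
number of strongly convex programs, and we return to its cost in
Section~\ref{sec:disc}.

\begin{theorem}\label{thm:main}
Let $\delta_{4s}(A)\le0.2$, and let $\Phi\in\C^{m\times d}$ and
$x\in\C^d$ be arbitrary. Let $x^\sharp$ be the output of DaSP run with
$\Phi$ on $y=Ax^\sigma+e$. Then for all $\sigma$ and $e$,
\begin{equation}\label{uniform}
\enorm{x^\sharp-x^\sigma}\le C\big(\nu+\eps^{(s)}\enorm{x_s}+\tau\big).
\end{equation}
Moreover, if $0<p<1$, then for all but a fraction $p$ of the $\sigma$
and for all $e$,
\begin{equation}\label{typical}
\enorm{x^\sharp-x^\sigma}\le
C\sqrt{\log(2s)}\,\Big(\nu+\eta\sqrt{\log(d/p)}\,\enorm{x_s}\Big)+C\tau .
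\end{equation}
\end{theorem}

Up to the arbitrary precision $\tau$, estimate~\eqref{uniform} gives
the conclusion of Theorem~\ref{thm:HN} under weaker hypotheses, so
nothing is lost in the worst case. The gain is~\eqref{typical}, which
remains informative for column errors up to order
$(\log(2s)\log d)^{-1/2}$ instead of $s^{-1/2}$. For sparse signals
and entrywise errors it reads as follows.

\begin{corollary}
Let $\delta_{4s}(A)\le0.2$, let
$|\Phi_{ij}-A_{ij}|\le\gamma|A_{ij}|$ for all $i,j$, and let $x$ be
$s$-sparse. Then for all but a fraction $1/d$ of the $\sigma$ and for
all $e$,
$$
\enorm{x^\sharp-x^\sigma}\le
C\sqrt{\log(2s)}\,\Big(\gamma\sqrt{\log d}\,\enorm{Ax^\sigma}+\enorm e\Big)+C\tau .
$$
\end{corollary}

To prove Theorem~\ref{thm:main} we compare the iterates with those
that the algorithm would produce from the true matrix and noiseless
data. The comparison uses only convexity, and so it asks nothing of
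$\Phi$. The main work is to show that $E$ has little effect on the
ideal iterates. These are nonlinear functions of the signs, and the
penalty is smoothed in order to control their discrete derivatives.

We regard $\C^d$ as a real inner product space with
$\ip uv=\operatorname{Re}u^*v$. Derivatives and subgradients are taken
in this sense. For $\zeta\in\C$ put
$$
\psi_\lambda(\zeta)=\begin{cases}
0,&|\zeta|\le\lambda,\\
\zeta\,(1-\lambda/|\zeta|)^2,&|\zeta|>\lambda,\end{cases}
\qquad\quad\phi_\lambda(\zeta)=\zeta-\psi_\lambda(\zeta).
$$
Both maps act on vectors entry by entry.

\begin{lemma}[Shrinkage]\label{lem:shrink}
Let $\lambda>0$.
\begin{enumerate}
\item The function $P_\lambda$ is convex, and
$\lambda\onorm v\le P_\lambda(v)\le2\lambda\onorm v$. If
$g\in\partial P_\lambda(v)$, then $\ip{g(j)}{v(j)}\ge\lambda|v(j)|$
for all $j$.
\item We have $g\in\partial P_\lambda(v)$ if and only if
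$v=\psi_\lambda(v+g)$. The maps $\psi_\lambda$ and $\phi_\lambda$ are
$1$-Lipschitz, and $|\phi_\lambda(\zeta)|\le\min(|\zeta|,2\lambda)$.
\item The map $\psi_\lambda$ is continuously differentiable, its
derivative vanishes for $|\zeta|\le\lambda$, and
$$
|\psi_\lambda(\zeta+w)-\psi_\lambda(\zeta)-\psi_\lambda'(\zeta)w|
\le|w|^2/\lambda\qquad(\zeta,w\in\C).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling we may take $\lambda=1$. The function $f(r)=(r-1)^2/r$ is
an increasing bijection from $[1,\infty)$ to $[0,\infty)$, and
$$
q(t)=f^{-1}(t)-t=2-1/f^{-1}(t).
$$
So $q$ increases from $1$ to $2$, and $P_1$ is convex. The relation
$g\in\partial P_1(v)$ says that $|g(j)|\le1$ where $v(j)=0$, and that
$g(j)=q(|v(j)|)\,v(j)/|v(j)|$ elsewhere. This gives (1) and the
equivalence in (2). Thus $\psi_1$ is a proximal map, so that it and
$\phi_1$ are $1$-Lipschitz. For $r=|\zeta|\ge1$ we have
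$|\phi_1(\zeta)|=2-1/r\le\min(r,2)$, which completes (2).

For (3), put $b(r)=(1-1/r)^2$. When $r=|\zeta|>1$, the derivative of
$\psi_1$ is symmetric with eigenvalues $f'(r)=1-r^{-2}$ and $b(r)$.
Both vanish at $r=1$, so $\psi_1$ is continuously differentiable. Its
second derivative at $\zeta$ in the unit direction
$(c_1+\mathrm ic_2)\zeta/r$ equals
$$
\big(f''(r)c_1^2+b'(r)c_2^2+2\mathrm i\,b'(r)c_1c_2\big)\,\zeta/r .
$$
Here $f''(r)=2/r^3\in[0,2]$ and $b'(r)=2(r-1)/r^3\in[0,1]$. The
squared modulus is therefore at most
$(2c_1^2+c_2^2)^2+4c_1^2c_2^2\le4$. A segment meets the unit circle at
most twice, so Taylor's formula with integral remainder gives (3).
\end{proof}

The \emph{trajectory} of a pair $(M,y)$ is the sequence
$(a^k)_{k\in\mathbb Z}$ that vanishes when
$\lambda_k\ge\inorm{M^*y}$ and afterwards follows the Damped
Estimation step, with $M$ in place of $\Phi$ and without halting. For
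every $k\in\mathbb Z$, given $a^{k-1}$, the vector $a^k$ is the unique
solution of the optimality condition
\begin{equation}\label{opt}
g^k:=(1-\theta)M^*(y-Ma^k)+\theta(a^{k-1}-a^k)\in\partial P_{\lambda_k}(a^k).
\end{equation}
In the rest of this section $x$ is supported in a set $S$ of size $s$,
as~\eqref{reduce} permits, and $\delta_{4s}(A)\le0.2$. We first show
that it suffices to follow the trajectory down to the desired
accuracy.

\begin{lemma}[Halting]\label{lem:halt}
Let $y=Ax+e$, let $(a^k)$ be the trajectory of $(\Phi,y)$, and let
$\rho\ge\tau$. If $\enorm{a^k-x}\le4r_k$ whenever $r_k\ge\rho$, then
$\enorm{x^\sharp-x}\le64\rho+3\enorm e$.
\end{lemma}

\begin{proof}
Let $k_*$ be the largest index with $r_{k_*}\ge\rho$, so that
$r_{k_*}<2\rho$. If $\Phi^*y=0$, then $x^\sharp=a^{k_*}=0$ and we are
done. For $k\le k_*$ we have
$\enorm{a^k-a^{k-1}}\le4r_k+8r_k=12r_k$. Since also $r_{k_*}\ge\tau$,
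the loop ends with $a=a^l$ for some $l\ge k_*$. Every step of index
$k\le l$ has length at most $12r_k$, whence
$$
\enorm{a-x}\le4r_{k_*}+12\sum_{k>k_*}r_k\le32\rho .
$$
As $x$ is $s$-sparse, $\enorm{a_s-x}\le2\enorm{a-x}\le64\rho$. If
$\enorm{a_s}>3\enorm y$, then the error of the output is $\enorm x$,
and
$$
64\rho\ge3\enorm y-\enorm x\ge(3\sqrt{0.8}-1)\enorm x-3\enorm e
\ge\enorm x-3\enorm e.\qedhere
$$
\end{proof}

Next we describe the trajectory of a matrix that does have the RIP.
We shall use the following count. If $\tnorm n\le\frac23r_k$ and $l$
entries of $n$ exceed $c\lambda_k$ in modulus, then
$c^2\min(l,2s)\le\frac49s$. Hence
\begin{equation}\label{count}
\#\{j:|n(j)|>\lambda_k\}\le s/2,\qquad
\#\{j:|n(j)|>\lambda_k/2\}\le2s .
\end{equation}

\begin{lemma}[Trajectories under the RIP]\label{lem:rip}
Let $\delta_{4s}(M)\le0.22$ and let $(a^k)$ be the trajectory of
$(M,Mx+e)$. Put
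$$
h^k=x-a^k,\qquad
n^k=(1-\theta)\big((M^*M-I)h^k+M^*e\big)-\theta h^{k-1}.
$$
Then $a^k=\psi_{\lambda_k}(x+n^k)$ and $g^k=\phi_{\lambda_k}(x+n^k)$.
If $r_k\ge50\enorm e$, then
$$
\tnorm{n^k}\le\tfrac23r_k,\qquad\enorm{h^k}\le\tfrac83r_k,\qquad
|\supp(a^k)\setminus S|\le s/2 .
$$
\end{lemma}

\begin{proof}
Direct substitution gives $a^k+g^k=x+n^k$. By
Lemma~\ref{lem:shrink}(2), condition~\eqref{opt} is therefore
equivalent to $a^k=\psi_{\lambda_k}(x+n^k)$, and the formula for $g^k$
follows.

For all sufficiently negative $k$ we have $h^{k-1}=x$ and
$\enorm{h^{k-1}}\le\frac83r_{k-1}$. Suppose that this inequality holds
for some $k$ with $r_k\ge50\enorm e$. On the compact convex set
$B=\{n:\tnorm n\le\frac23r_k\}$ define
\begin{align*}
h[n]&=x-\psi_{\lambda_k}(x+n),\\
\Gamma(n)&=(1-\theta)\big((M^*M-I)h[n]+M^*e\big)-\theta h^{k-1}.
\end{align*}
By~\eqref{count}, the vectors $h[n]$ and
$\psi_{\lambda_k}(x+n)-\psi_{\lambda_k}(x)$ have at most $s/2$ nonzero
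entries outside $S$. Consequently
$$
\enorm{h[n]}\le\enorm{\phi_{\lambda_k}(x)}+\tnorm n
\le2r_k+\tfrac23r_k=\tfrac83r_k ,
$$
and~\eqref{ripfacts} gives
$$
\tnorm{\Gamma(n)}\le
\Big(0.22\cdot\frac83+\frac{\sqrt{1.22}}{50}+0.01\cdot\frac{16}3\Big)r_k
\le\frac23r_k .
$$
By Brouwer's theorem, the continuous map $\Gamma$ has a fixed point
$n\in B$. The vector $\psi_{\lambda_k}(x+n)$ then solves~\eqref{opt},
so it equals $a^k$, and $n=n^k$. This proves the three bounds at index
$k$ and closes the induction.
\end{proof}

Let $z^k=z^k(\sigma)$ be the trajectory of $(A,Ax^\sigma)$, which we
call the \emph{matched trajectory}. From now on $h^k=x^\sigma-z^k$,
$n^k$ and $g^k$ refer to it. The conclusions of Lemma~\ref{lem:rip}
hold for all $k$, and
\begin{equation}\label{nk}
n^k=(1-\theta)(A^*A-I)h^k-\theta h^{k-1}.
\end{equation}
By uniqueness, $z^k$ and $h^k$ are odd functions of $\sigma$. They
depend only on the signs in $S$. Define the set of nearly active
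indices
$$
T_k=\{j:|g^k(j)|>\lambda_k/2\}.
$$
Lemma~\ref{lem:shrink}(1) shows that $\supp(z^k)\subseteq T_k$. For
$j\notin S$ we have $|g^k(j)|\le|n^k(j)|$, so $|T_k|\le3s$
by~\eqref{count}.

\begin{lemma}[Energy]\label{lem:energy}
For every $\sigma$ we have
$\sum_{k\in\mathbb Z}\lambda_k^2|T_k|\le C\enorm x^2$.
\end{lemma}

\begin{proof}
Put $\Delta_k=\enorm{z^k-z^{k-1}}$ and
$J_k(v)=\frac{1-\theta}2\enorm{A(x^\sigma-v)}^2+P_{\lambda_k}(v)$.
Lemma~\ref{lem:shrink}(1) gives $J_k\le J_{k-1}$. By the minimality of
$z^k$,
$$
J_k(z^k)+\tfrac\theta2\Delta_k^2\le J_k(z^{k-1})\le J_{k-1}(z^{k-1}).
$$
Summing over $k$ yields
$\sum_k\Delta_k^2\le\theta^{-1}\enorm{Ax^\sigma}^2\le120\enorm x^2$.

Since $\inorm{g^{k+3}}\le2\lambda_{k+3}=\lambda_k/4$, the entries of
$g^k-g^{k+3}$ on $T_k$ have modulus at least $\lambda_k/4$.
By~\eqref{opt},
$$
g^k-g^{k+3}=(1-\theta)A^*A(z^{k+3}-z^k)
+\theta(z^{k-1}-z^k)-\theta(z^{k+2}-z^{k+3}).
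$$
The vector $z^{k+3}-z^k$ is $2s$-sparse and $|T_k|\le3s$, so
\eqref{ripfacts} gives
$$
\tfrac14\lambda_k|T_k|^{1/2}\le
2(\Delta_k+\Delta_{k+1}+\Delta_{k+2}+\Delta_{k+3}).
$$
Square this inequality and sum over $k$.
\end{proof}

The next lemma is the central step. Its first bound is proportional to
$\lambda_k$, however large the entries of $x$ may be. This is why
Theorem~\ref{thm:main} needs no condition on the dynamic range.

\begin{lemma}[Sensitivity to the signs]\label{lem:sens}
For all $\sigma$, $k$ and $j$,
$$
\sum_{i\in S}\big|(E^*AD_ih^k)(j)\big|^2\le C\eta^2\lambda_k^2
\qquad\text{and}\qquad
\sum_{i\in S}\enorm{ED_iz^k}^2\le C\eta^2\enorm x^2 .
$$
\end{lemma}

\begin{proof}
We abbreviate $\psi=\psi_{\lambda_k}$ and $\phi=\phi_{\lambda_k}$, and
put $\omega_i^k=\min(|x(i)|,2\lambda_k)$. Note that
$\omega_i^{k-1}\le2\omega_i^k$. Fix $\sigma$. For $i\in S$ let
$\sigma'$ be $\sigma$ with its $i$th sign reversed, and write
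$n=n^k(\sigma)$ and $n'=n^k(\sigma')$. Since
$h^k=x^\sigma-\psi(x^\sigma+n)$, we have
\begin{equation}\label{split}
D_ih^k=X_i-Y_i,
\end{equation}
where
$$
X_i=\phi(x^{\sigma'}+n')-\phi(x^\sigma+n'),\qquad
Y_i=\psi(x^\sigma+n')-\psi(x^\sigma+n).
$$
The vector $X_i$ is supported in $\{i\}$, and
$\enorm{X_i}\le2\omega_i^k$ by Lemma~\ref{lem:shrink}(2). The vector
$Y_i$ satisfies $|Y_i(j)|\le|D_in^k(j)|$ and is supported in
$$
U_i=S\cup\supp z^k(\sigma)\cup\supp z^k(\sigma'),
\qquad |U_i|\le2s.
$$
In particular $D_ih^k$ is $2s$-sparse.

\emph{Step 1: a single sign.} We claim that for all $k$,
\begin{equation}\label{single}
\enorm{D_ih^k}\le3\omega_i^k
\qquad\text{and}\qquad\tnorm{D_in^k}\le\tfrac23\omega_i^k .
\end{equation}
For sufficiently negative $k$ we have
$\enorm{D_ih^k}=2|x(i)|=2\omega_i^k$. Suppose that the first bound
holds at index $k-1$. Then~\eqref{split}, \eqref{nk}
and~\eqref{ripfacts} give
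$$
\enorm{D_ih^k}\le2\omega_i^k+\tnorm{D_in^k},\qquad
\tnorm{D_in^k}\le0.2\enorm{D_ih^k}+0.06\,\omega_i^k .
$$
Together these imply both bounds at index $k$.

\emph{Step 2: linearization.} Let $\Lambda$ be the derivative of
$\psi$ at $x^\sigma+n$. It is a real-linear contraction that acts
entrywise and vanishes outside $\supp z^k(\sigma)$. What matters is
that it does not depend on $i$. By Lemma~\ref{lem:shrink}(3),
\begin{equation}\label{lin}
Y_i=\Lambda D_in^k+R_i,\qquad\supp R_i\subseteq U_i,\qquad
|R_i(j)|\le|D_in^k(j)|^2/\lambda_k .
\end{equation}
From~\eqref{single} we obtain
\begin{equation}\label{colsum}
\onorm{R_i}\le\tfrac49(\omega_i^k)^2/\lambda_k\le\omega_i^k\le2\lambda_k .
\end{equation}

\emph{Step 3: all signs together.} With $c$ ranging over the unit
sphere of $\R^S$, define the finite quantities
$$
H_k=\max_c\Big\Vert\sum_{i\in S}c(i)D_ih^k\Big\Vert_{[2s]},\qquad
K_k=\max_c\Big\Vert\sum_{i\in S}c(i)D_in^k\Big\Vert_{(2s)} .
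$$
By~\eqref{nk} and~\eqref{ripfacts},
\begin{equation}\label{KH}
K_k\le0.2H_k+0.01H_{k-1}.
\end{equation}
Treating real and imaginary parts separately shows that
$\sum_i|D_in^k(j)|^2\le2K_k^2$ for each $j$. Let $R$ be the matrix
with columns $R_i$. Its rows have $\ell_1$ norm at most
$2K_k^2/\lambda_k$ by~\eqref{lin}, and its columns have $\ell_1$ norm
at most $2\lambda_k$ by~\eqref{colsum}. The Schur test gives
$\enorm R\le2K_k$, so the quadratic remainder obeys a bound that is
linear in $K_k$. For unit $c$ we also have
$\onorm{Rc}\le2\lambda_k\sqrt s$, and~\eqref{shell} yields
$$
\anorm{Rc}\le2K_k+2\lambda_k .
$$
The vectors $\sum_ic(i)X_i$ and $\Lambda\sum_ic(i)D_in^k$ are
$2s$-sparse, with Euclidean norms at most $4\lambda_k$ and $K_k$
respectively. Hence, by~\eqref{split}, \eqref{lin} and~\eqref{KH},
$$
H_k\le6\lambda_k+3K_k\le6\lambda_k+0.6H_k+0.03H_{k-1}.
$$
If $H_{k-1}\le20\lambda_{k-1}$, this gives $H_k\le18\lambda_k$. For
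sufficiently negative $k$ we have $H_k=2\inorm x\le20\lambda_k$.
By induction and~\eqref{KH},
\begin{equation}\label{HK}
H_k\le20\lambda_k\qquad\text{and}\qquad K_k\le5\lambda_k
\qquad\text{for all }k.
\end{equation}

\emph{Step 4: conclusion.} The $j$th column of $E$ has norm at most
$\eta$. So for every real unit vector $c$,
$$
\Big|\sum_ic(i)(E^*AD_ih^k)(j)\Big|\le\eta\sqrt{1.2}\,H_k\le22\eta\lambda_k .
$$
Separating real and imaginary parts gives the first assertion. For the
second, write
$$
D_iz^k=\big(D_ix^\sigma-X_i+R_i\big)+\Lambda D_in^k .
$$
The term in parentheses has $\ell_1$ norm at most $5|x(i)|$, so its
image under $E$ has Euclidean norm at most $5\eta|x(i)|$. The
real-linear map $c\mapsto\Lambda\sum_ic(i)D_in^k$ sends $\R^S$ to
$\C^{T_k}$ and has norm at most $K_k$. The restriction of $E$ to
$\C^{T_k}$, viewed as a real-linear map, has squared Hilbert--Schmidt
norm at most $2\eta^2|T_k|$. Therefore
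$$
\sum_{i\in S}\enorm{E\Lambda D_in^k}^2\le2\eta^2|T_k|K_k^2
\le50\eta^2\lambda_k^2|T_k|\le C\eta^2\enorm x^2
$$
by~\eqref{HK} and Lemma~\ref{lem:energy}. This proves the second
assertion.
\end{proof}

It remains to compare the actual trajectory with the matched one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{reduce} we may assume that $x$ is $s$-sparse, so that
$\nu=\enorm e$. The Prune step ensures that in all cases
\begin{equation}\label{trivial}
\enorm{x^\sharp-x^\sigma}\le3\enorm y+\enorm x\le5\enorm x+3\enorm e .
\end{equation}
We may thus assume that $x\ne0$. Let $(a^k)$ be the trajectory of
$(\Phi,y)$.

\emph{Small perturbations.} Suppose that $\eps^{(s)}\le1/250$. Then
$\eps^{(4s)}\le0.008$. Since $(\sqrt{1.2}+0.008)^2<1.22$ and
$(\sqrt{0.8}-0.008)^2>0.78$, we have $\delta_{4s}(\Phi)\le0.22$. Apply
Lemma~\ref{lem:rip} to $y=\Phi x^\sigma+(e-Ex^\sigma)$, and then
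Lemma~\ref{lem:halt} with $\rho=50\enorm{e-Ex^\sigma}+\tau$. The
result is
$$
\enorm{x^\sharp-x^\sigma}\le C\big(\enorm e+\enorm{Ex^\sigma}+\tau\big).
$$
This implies~\eqref{uniform}. It also implies~\eqref{typical}, by
Lemma~\ref{lem:conc} with $f(\sigma)=Ex^\sigma$ and
$V=2\eta\enorm x$.

\emph{Large perturbations.} Suppose now that $\eps^{(s)}>1/250$.
Then~\eqref{uniform} follows from~\eqref{trivial}, and~\eqref{epsrel}
gives
\begin{equation}\label{etalow}
s^{-1/2}\le250\eta .
\end{equation}
The set $\mathcal I=\{k:\enorm x/s\le\lambda_k\le4\enorm x\}$ consists
of $N\le3+\log_2s<d$ consecutive integers. Apply Lemma~\ref{lem:conc}
with $t^2=3\log(d/p)$ to the odd functions $Ez^k$ and $(E^*Ah^k)(j)$,
for $k\in\mathcal I$ and $1\le j\le d$. There are at most $d^2$ of
them, and Lemma~\ref{lem:sens} bounds their discrete derivatives. So
for all but a fraction $p$ of the $\sigma$,
\begin{equation}\label{good}
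\enorm{Ez^k}\le\xi\enorm x\quad\text{and}\quad
\inorm{E^*Ah^k}\le\xi\lambda_k\qquad\text{for all }k\in\mathcal I ,
\end{equation}
where $\xi=C_0\eta\sqrt{\log(d/p)}$ and $C_0\ge1$ is absolute. This
condition does not involve $e$.

Fix $\sigma$ satisfying~\eqref{good}, and any $e$. By~\eqref{trivial}
we may assume that $\xi\le1/2$ and $\enorm e\le\enorm x$. Then
$\eta\le1/2$, and
$$
\inorm{\Phi^*y}\le\big(\sqrt{1.2}+\tfrac12\big)\big(\sqrt{1.2}+1\big)\enorm x
\le4\enorm x .
$$
Likewise $\inorm{A^*Ax^\sigma}\le4\enorm x$. Thus $u^k:=a^k-z^k$
vanishes whenever $\lambda_k>4\enorm x$.

Let $k\in\mathcal I$, and let
$\tilde g^k\in\partial P_{\lambda_k}(a^k)$ be the subgradient
in~\eqref{opt} for the pair $(\Phi,y)$. Subgradients of a separable
convex function are monotone in each coordinate, so every coordinate
contributes a nonnegative amount to $\ip{\tilde g^k-g^k}{u^k}$. For
$j\notin T_k$ we have $u^k(j)=a^k(j)$ and $|g^k(j)|\le\lambda_k/2$.
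Lemma~\ref{lem:shrink}(1) therefore gives
\begin{equation}\label{mono}
\ip{\tilde g^k-g^k}{u^k}\ge\tfrac12\lambda_k\onorm{u^k|_{T_k^c}} .
\end{equation}
On the other hand, $y-\Phi a^k=Ah^k+(e-Ez^k)-\Phi u^k$, so the left
side of~\eqref{mono} equals
$$
(1-\theta)\Big(\ip{E^*Ah^k}{u^k}+\ip{e-Ez^k}{\Phi u^k}-\enorm{\Phi u^k}^2\Big)
+\theta\ip{u^{k-1}-u^k}{u^k}.
$$
By~\eqref{good} and $\xi\le1/2$, the terms in this expression satisfy
\begin{align*}
\ip{E^*Ah^k}{u^k}&\le\xi\lambda_k|T_k|^{1/2}\enorm{u^k}
+\tfrac12\lambda_k\onorm{u^k|_{T_k^c}},\\
\ip{e-Ez^k}{\Phi u^k}-\enorm{\Phi u^k}^2
&\le\tfrac14\big(\enorm e+\xi\enorm x\big)^2,\\
\ip{u^{k-1}-u^k}{u^k}&\le\tfrac12\big(\enorm{u^{k-1}}^2-\enorm{u^k}^2\big).
\end{align*}
The $\ell_1$ term is absorbed by the right side of~\eqref{mono}, which
leaves
$$
\tfrac\theta2\big(\enorm{u^k}^2-\enorm{u^{k-1}}^2\big)\le
\xi\lambda_k|T_k|^{1/2}\enorm{u^k}+\tfrac14\big(\enorm e+\xi\enorm x\big)^2 .
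$$
Put $Q=\max_{k\in\mathcal I}\enorm{u^k}$, and sum from the first index
of $\mathcal I$ to one where the maximum is attained.
Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality give
$$
\tfrac\theta2Q^2\le C\sqrt N\,\xi\enorm x\,Q
+\tfrac N4\big(\enorm e+\xi\enorm x\big)^2 ,
$$
and hence $Q\le C\sqrt N\,(\enorm e+\xi\enorm x)$.

Finally let $\rho=Q+\enorm x/\sqrt s+\tau$. If $r_k\ge\rho$, then
$\lambda_k\ge\enorm x/s$, so $\enorm{u^k}\le Q\le r_k$. Together with
Lemma~\ref{lem:rip}, this shows that
$$
\enorm{a^k-x^\sigma}\le\enorm{u^k}+\enorm{h^k}\le\tfrac{11}3r_k .
$$
Lemma~\ref{lem:halt} now bounds the error by $64\rho+3\enorm e$. In
view of~\eqref{etalow} and the bound on $Q$, this
proves~\eqref{typical}.
\end{proof}

\section{Discussion}\label{sec:disc}

We first check that the conclusions cannot be substantially
strengthened. Let $0<\gamma\le1$ and choose $\zeta\in\C$ with
$|\zeta|=1$ and $|\zeta-1|=\gamma$.

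\emph{The order $\eta\enorm x$ is optimal.} This is a variant of the
scaling example in~\cite{CG}. Let $\Phi$ be any matrix with
$\delta_{4s}(\Phi)<1$, and let $x$ be $s$-sparse. The encoders $\Phi$
and $\bar\zeta\Phi$ have the same RIC, and both satisfy
$\eta\le\sqrt2\gamma$. They give identical measurements of $x^\sigma$
and $(\zeta x)^\sigma$ respectively, and these signals are at distance
$\gamma\enorm x$. So in one of the two situations any given decoder
has error at least $\gamma\enorm x/2$ for at least half of the signs.
The dependence on $\eta$ is therefore optimal up to a constant in
Theorem~\ref{thm:repair}, for fixed $p<1/2$, and up to the logarithms
in Theorem~\ref{thm:main}.

\emph{Some signs must be excluded.} Let $\Phi=I$ and
$v=\one_S/\sqrt s$. The encoders $I$ and $I+(\bar\zeta-1)vv^*$ are
unitary, and both satisfy $\eta\le\gamma/\sqrt s$. They give identical
measurements of $v$ and $\zeta v$ respectively. Any decoder has error
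at least $\gamma/2\ge\frac12\sqrt s\,\eta$ on one of these unit
vectors. Thus the factor $\sqrt s$ cannot be removed for all signals
simultaneously.

We next verify that DaSP runs in polynomial time. It performs at most
$$
L=2+\max\big\{0,\log_2\big(\sqrt s\,\inorm{\Phi^*y}/\tau\big)\big\}
$$
rounds. We may assume that the columns of $\Phi$ have norm at most
$3$, since otherwise $\eta>1$ and the zero vector already
satisfies~\eqref{uniform} and~\eqref{typical}. The smooth part of each
objective then has condition number $O(d)$. The proximal gradient
method halves the distance to the minimizer in $O(d)$ steps. Each step
takes one product with $\Phi$, one with $\Phi^*$, and the solution of
at most $d$ scalar quadratic equations. Exact minimizers are not
needed. The update $a^{k-1}\mapsto a^k$ is a proximal map and so is
nonexpansive. If each round is solved to within $\tau/(3L)$, the
computed iterates therefore stay within $\tau/3$ of the trajectory.
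We verified the hypothesis of Lemma~\ref{lem:halt} with $11/3$ in
place of $4$, so it holds for the computed iterates as well.

In summary, the loss of $\sqrt s$ in the theory of mixed operators is
confined to a small fraction of the sign patterns, and an efficient
decoder can avoid it on all the others. A gap remains between our two
theorems. The efficient decoder requires $\delta_{4s}(A)\le0.2$, which
is weaker than the condition in~\cite{HN} but stronger than
admissibility. Estimate~\eqref{typical} also carries logarithmic
factors that are absent from Theorem~\ref{thm:repair}, including a
factor $\sqrt{\log(2s)}$ on the additive noise. We have not optimized
the constants, and we do not know whether these logarithms can be
removed in polynomial time.

\end{document}
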